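# Online Discrepancy with Smoothed Adaptive Adversaries: A Cube-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, what adaptivity is worth to a smoothed adversary in online discrepancy minimization. In each of $T$ rounds the adversary inspects the past and picks a distribution of density at most $1/\sigma$ relative to a base measure. A sample is drawn, and the algorithm must give it a sign. Haghtalab, Roughgarden and Shetty obtained polylogarithmic discrepancy when the base measure is uniform on the ball and every distribution played is isotropic. We assume nothing beyond smoothness, and show that the optimal discrepancy grows as the cube root of $T$.

- **Online Komlós.** A deterministic polynomial-time algorithm achieves discrepancy $\tilde O(\min\{(T/\sigma)^{1/3},\sqrt T\})$ for every base measure on the Euclidean ball. It knows neither the base measure nor $\sigma$, and the dimension enters only logarithmically. For $\sigma\le1/2$, a matching lower bound holds already in the plane.
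- **Set systems.** We give a general reduction from smoothed adaptive discrepancy to offline discrepancy. It beats $\sqrt T$ by a polynomial factor for every VC class. For intervals and boxes with any fixed $\sigma<1$, the answer is $\tilde\Theta(T^{1/3})$, whereas oblivious smooth adversaries force only polylogarithmic discrepancy.
- **Online rounding.** Arbitrary fractional decisions among smoothed options can be rounded online with cube-root error. This gives a cube-root bound on envy in online fair division.

## 1 Introduction

**Smoothed analysis and adaptivity.** Haghtalab, Roughgarden and Shetty [HRS21] asked which online problems become harder when a smoothed adversary may react to the past. For online learning and dispersion, they showed that adaptivity costs only logarithmic factors. Their coupling places the adversary's $T$ inputs inside roughly $T/\sigma$ independent samples. This controls any quantity that can only grow when inputs are added.

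**Online discrepancy.** In the online Komlós problem, vectors $v_1,\dots,v_T$ arrive from the Euclidean unit ball $\mathbb B\subset\mathbb R^n$. Each receives an irrevocable sign $\epsilon_t$, and the goal is to keep $d_t=\sum_{\tau\le t}\epsilon_\tau v_\tau$ small in $\ell_\infty$. Against oblivious adversaries the optimal bound is $\Theta(\sqrt{\log T})$ [KRR24]. An unrestricted adaptive adversary forces $\Omega(\sqrt T)$ in the plane by playing $v_t\perp d_{t-1}$.

For this problem, [HRS21] gave a conditional answer. They proved a polylogarithmic bound for smooth distributions on the ball that are also isotropic, and showed that it fails without isotropy when $\sigma$ is polynomially small. Isotropy excludes the orthogonality attack by assumption, since $\mathbb E[vv^\top]=cI$ implies $\mathbb E|\langle d,v\rangle|\ge c\|d\|_2$. To our knowledge, no bound below $\sqrt T$ was known to follow from smoothness relative to a general base measure, even for $\sigma=1/2$.

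**The challenge of adaptive selection.** Discrepancy can grow when inputs are removed, so the coupling alone does not settle the question. Consider a trial in which patients arrive independently and are assigned to two arms so as to balance their covariates. A recruiter who has seen the earlier assignments may turn patients away, a concern that goes back to [BH57]. Recording a rejected patient as the zero vector makes the recruiter a $1/2$-smooth adaptive adversary. The recruiter can admit only those vectors for which both signs increase the algorithm's potential. If the population puts substantial mass near some hyperplanes, such vectors need not be rare.

**Our approach: cushioning the potential.** We let the algorithm cancel part of its discrepancy, in its bookkeeping only, against a fractional combination of reserve vectors. We call the reserve a *cushion*. A cushion of mass $m$ costs about $m$ in discrepancy. In return, it makes the potential flat in exactly those directions in which many inputs are nearly orthogonal to the gradient. The remaining discrepancy grows as it would in a worst-case game of $T/(\sigma m)$ rounds. Balancing $m$ against $\sqrt{T/(\sigma m)}$ gives the cube root. The algorithm can also learn its cushion from the inputs that hurt it.

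### 1.1 Overview of our Results

| | Worst-case adaptive | Oblivious smooth | Adaptive smooth |
|---|---|---|---|
| Online Komlós | $\Theta(\sqrt T)$ | $O(\sqrt{\log T})$ [KRR24] | $\tilde\Theta(T^{1/3})$, Theorems 3.1 and 3.3 |
| Intervals and boxes | $\Theta(T)$ [JKS19] | $\operatorname{polylog}T$, via [ALS21] | $\tilde\Theta(T^{1/3})$, Corollary 4.2 |

*Table 1. Discrepancy for a fixed $\sigma\in(0,1)$. The base measure is arbitrary in the first row and uniform on the cube in the second.*

**Definition 1.1 (Smoothness).** A distribution $\mathcal D$ is *$\sigma$-smooth* relative to a probability measure $\mu$ if $\mathcal D(A)\le\mu(A)/\sigma$ for every measurable $A$. An adaptive adversary chooses the law $\mathcal D_t$ of the $t$-th input after seeing all earlier inputs and signs. It is $\sigma$-smooth if every $\mathcal D_t$ is.

A general $\mu$ is what the uniform measure of [HRS21] becomes when inputs pass through an arbitrary feature map. The algorithm never sees $\mathcal D_t$. Throughout, $N=T/\sigma$, the failure probability is $\delta\le1/2$, and $\tilde O$ hides powers of $\log(nN/\delta)$.

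**Theorems 3.1–3.3** (Informal). *For $\sigma\le1/2$ and $n\ge2$, the optimal online Komlós discrepancy against $\sigma$-smooth adaptive adversaries, for the worst base measure, is*
$$\tilde\Theta\big(\min\{(T/\sigma)^{1/3},\sqrt T\}\big).$$
*One efficient algorithm attains it for all $\mu$ and $\sigma$. If $\mu$ and $\sigma$ are known and $n$ is fixed, no logarithms are needed.*

**Theorem 4.1** (Informal). *Suppose that any $m$ vectors of a family in $[-1,1]^n$ can be signed offline with discrepancy $\tilde O(m^\alpha)$, where $0\le\alpha\le 1/2$. Then, for any known base measure on the family, discrepancy $\tilde O(N^{1/(3-2\alpha)})$ is achievable against smooth adaptive adversaries.*

Particular base measures can be easier than the worst one, and our bounds do not subsume the isotropic theorem of [HRS21]. Theorem 4.1 is tight at $\alpha=0$. We do not know whether it is tight for $0<\alpha<1/2$.

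## 2 Overview of the Techniques and Analysis

### 2.1 Cushion Definition and Theorem Statement

Fix $\eta\in(0,1]$ and an integer $J\ge0$, and set $\gamma=2^{-J}\eta$ and $L=J+5$. We start from the classical potential [Spe77]
$$F(y)=\frac1\eta\ln\sum_{i=1}^n2\cosh(\eta y_i)\ \ge\ \|y\|_\infty .$$

**Definition 2.1 (Cushion).** A *cushion* is a finite measure $\nu$ on $[-1,1]^n$, with total mass denoted $|\nu|$. Its potential is
$$\Phi_\nu(d)=\min_{x}\ \Big\{F\Big(d-\int x(z)\,z\,d\nu(z)\Big)+\gamma\int(\cosh x(z)-1)\,d\nu(z)\Big\},$$
where $x$ ranges over measurable functions with values in $[-L,L]$. At a state $d$, write
$$\Delta_\pm(v)=\Phi_\nu(d\pm v)-\Phi_\nu(d),\qquad \ell(v)=\max\{0,\min(\Delta_+(v),\Delta_-(v))\}.$$

The minimum is attained, since the objective is convex and continuous on a weakly compact convex subset of $L^2(\nu)$. The *loss* $\ell(v)$ is the increase in potential that neither sign avoids. Our main tool bounds the total loss over the cushion, independently of its mass.

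**Theorem 2.2 (Cushion inequality).** *If $\nu$ is supported on $\mathbb B$ and $2^J\ge n$, then at every state $d\in\mathbb R^n$,*
$$\int\ell(v)\,d\nu(v)\le3\eta .$$

Take $\nu=m\mu$. Because $\ell$ is nonnegative, every $\sigma$-smooth distribution has expected loss at most $3\eta/(\sigma m)$. This holds at every state, so the adversary's adaptivity no longer matters.

### 2.2 A Framework for Using Cushions

Fix $\nu$ and $d$. Let $x$ be a minimizer and let $y=d-\int xz\,d\nu$. Define
$$u=\nabla F(y),\qquad P=\operatorname{diag}\Big(\frac{\cosh(\eta y_i)}{\sum_j\cosh(\eta y_j)}\Big),\qquad S(s)=\{z:|\langle u,z\rangle|\le s\}.$$
Then $\|u\|_1\le1$ and $\operatorname{tr}P=1$. Part (d) of the next lemma says that cushion vectors in a thin slab $S(s)$ can absorb a new input cheaply.

**Lemma 2.3.**

*(a) $\Phi_\nu$ is convex, $\Phi_\nu(0)\le\ln(2n)/\eta$, and $\|d\|_\infty\le\Phi_\nu(d)+L|\nu|$.*

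*(b) If $\nu'\ge\nu$, then $\Phi_{\nu'}\le\Phi_\nu$.*

*(c) $\Delta_\pm(v)\ge\pm\langle u,v\rangle$.*

*(d) Let $s\in[\gamma,10\eta]$, and let $c$ be a function supported on $S(s)$ with $|c|\le1$. If $r=v-\int c(z)z\,d\nu$ satisfies $\|r\|_\infty\le1/\eta$, then*
$$\Delta_\pm(v)\le\pm\langle u,v\rangle+2s\int c^2d\nu+\eta\,r^\top Pr .$$

*Proof.* For (a), partial minimization preserves convexity, $x=0$ is feasible, and $\|d\|_\infty\le\|y\|_\infty+L|\nu|$.

For (b), use the function $x\cdot d\nu/d\nu'$, together with $\cosh(\theta x)-1\le\theta(\cosh x-1)$ for $\theta\in[0,1]$.

First-order optimality shows that, for $\nu$-almost every $z$,
$$x(z)\text{ minimizes }\ \xi\mapsto\gamma\cosh\xi-\xi\langle u,z\rangle\ \text{ over }[-L,L].\tag{1}$$
For any feasible $x'$, convexity of $F$ gives
$$F\Big(d\pm v-\int x'z\,d\nu\Big)\ge F(y)\pm\langle u,v\rangle-\int(x'-x)\langle u,z\rangle\,d\nu .$$
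Adding the penalty of $x'$ and using (1) proves (c).

For (d), note that $\gamma\sinh(L-1)\ge10\eta$. On $S(s)$, (1) therefore gives $|x|\le L-1$, $\gamma\sinh x=\langle u,z\rangle$, and $\gamma\cosh x\le\gamma+s\le2s$. So $x\pm c$ is feasible at $d\pm v$, where it leaves the residual $y\pm r$. For $|b|\le1$, the bound $e^{b}\le1+b+b^2$ implies
$$\cosh(a+b)\le\cosh a+b\sinh a+b^2\cosh a .$$
Hence the penalty rises by at most $\pm\int c\langle u,z\rangle d\nu+2s\int c^2d\nu$. The same inequality and $\ln(1+\xi)\le\xi$ give $F(y\pm r)-F(y)\le\pm\langle u,r\rangle+\eta\,r^\top Pr$. The two linear terms add up to $\pm\langle u,v\rangle$. ∎

Taking $c=0$ shows that, whenever $\|v\|_\infty\le1$,
$$\ell(v)\le\max\{0,\eta-|\langle u,v\rangle|\}\qquad\text{and}\qquad\Delta_+(v)+\Delta_-(v)\le2\eta.\tag{2}$$
Better choices of $c$ come from ridge regression.

**Lemma 2.4.** *Let $\rho$ be a finite measure on a Euclidean unit ball, and let $v$ lie in that ball. For $\lambda\ge1$, put $\Sigma=\int zz^\top d\rho$ and $M=\Sigma+\lambda I$. Then $c(z)=z^\top M^{-1}v$ satisfies $|c|\le1$ on the ball, and*
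$$\int c^2d\rho=v^\top\Sigma M^{-2}v\le\frac1{4\lambda},\qquad r:=v-\int cz\,d\rho=\lambda M^{-1}v,\qquad\|r\|_2\le1 .$$

*Proof.* The identities are direct. The inequalities follow from $M\succeq\lambda I$ and $\xi/(\xi+\lambda)^2\le1/(4\lambda)$ for $\xi\ge0$. ∎

Any bound on the total loss yields an algorithm.

**Lemma 2.5.** *Let $\nu=m\mu$, and suppose that $\int\ell\,d\nu\le K\eta$ at every state. Choose each sign to minimize $\Phi_\nu(d_t)$. Against any $\sigma$-smooth adaptive adversary, with probability at least $1-\delta$,*
$$\max_t\|d_t\|_\infty\le\frac{\ln(2n)}\eta+Lm+\frac{2K\eta N}m+\eta\ln\frac1\delta .$$

*Proof.* Each round raises the potential by at most its loss. This loss lies in $[0,\eta]$ and has conditional mean at most $K\eta/(\sigma m)$. Apply Lemma B.1(a) to the losses divided by $\eta$, and then Lemma 2.3(a). ∎

### 2.3 Proof of Theorem 2.2

For $0\le j\le J$, let
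$$s_j=2^j\gamma,\qquad S_j=S(s_j),\qquad\Sigma_j=\int_{S_j}zz^\top d\nu,\qquad M_j=I+\Sigma_j.$$
Set $S_{-1}=\emptyset$ and $M_{-1}=I$. By (2), the loss vanishes outside $S_J$.

For $v\in\mathbb B\cap(S_j\setminus S_{j-1})$, apply Lemma 2.4 to $\nu|_{S_j}$ with $\lambda=1$, and then apply Lemma 2.3(d). If $j\ge1$, then $2s_j\int c^2d\nu\le s_j/2<|\langle u,v\rangle|$, so the linear term of the better sign pays for moving $x$. Therefore
$$\ell(v)\le\eta\,v^\top M_j^{-1}PM_j^{-1}v+\mathbf 1[j=0]\cdot2\gamma\,v^\top\Sigma_0M_0^{-2}v .$$
The last term integrates to $2\gamma\operatorname{tr}(\Sigma_0^2M_0^{-2})\le2\gamma n\le2\eta$. The first terms integrate to
$$\eta\sum_{j=0}^J\operatorname{tr}\big(PM_j^{-1}(M_j-M_{j-1})M_j^{-1}\big).$$
For positive definite $X$ and $Y$, we have $Y^{-1}(Y-X)Y^{-1}\preceq X^{-1}-Y^{-1}$, because the difference equals $(X^{-1}-Y^{-1})X(X^{-1}-Y^{-1})$. The resulting upper bound telescopes to $\eta\operatorname{tr}(P(I-M_J^{-1}))\le\eta$. ∎

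## 3 Online Komlós against Smooth Adaptive Adversaries

In this section all inputs lie in $\mathbb B$, and $\Lambda=\ln(4nT/\delta)$. Our main result lets the base measure be chosen in hindsight.

**Theorem 3.1 (Upper bound).** *There is a deterministic algorithm, given only $n$ and $T$ and running in time $\operatorname{poly}(n,T)$, with the following guarantee against any adaptive adversary. With probability at least $1-\delta$,*
$$\max_{t\le T}\|d_t\|_\infty\le O\Big(\Lambda^{13/6}\min\big\{(T/\sigma)^{1/3},\sqrt T\big\}\Big)$$
*for every $\sigma$ such that the realized $\mathcal D_1,\dots,\mathcal D_T$ are $\sigma$-smooth relative to a common measure. The same holds if the adversary, after seeing $\epsilon_t$, may shorten the step to $\theta_t\epsilon_tv_t$ with $\theta_t\in[0,1]$.*

**Theorem 3.2 (Known base measure).** *Given $\mu$ and $\sigma$, a deterministic algorithm achieves $\max_t\|d_t\|_\infty=O(N^{1/3}\ln^{2/3}(2n))$ with probability at least $1-\exp(-N^{2/3})$ against every $\sigma$-smooth adaptive adversary.*

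**Theorem 3.3 (Lower bound).** *Let $\sigma\in(0,1)$, and suppose that*
$$R:=\tfrac13\min\big\{((1-\sigma)T/\sigma)^{1/3},\sqrt T\big\}\ge1 .$$
*There are a base measure on the unit disk and a $\sigma$-smooth adaptive adversary against which every algorithm, even a randomized one, has $\|d_T\|_2>R$ with probability at least $1-e^{-R^2/2}$.*

Greedy minimization of $\|d_t\|_2$ always achieves $\sqrt T$. Theorems 3.2 and 3.3 thus determine the rate up to a constant for fixed $n\ge2$ and $\sigma\le1/2$.

### 3.1 Proof of Theorem 3.2

Let $m=(N/\ln(2n))^{1/3}$. If $m<1$, the trivial bound $T\le N$ suffices. Otherwise take $\eta=1/m$ and $J=\lceil\log_2n\rceil$. By Theorem 2.2, Lemma 2.5 applies with $K=3$. With $\delta=\exp(-N^{2/3})$, each of its four terms is $O(N^{1/3}\ln^{2/3}(2n))$. ∎

### 3.2 Learning the Cushion

When $\mu$ is unknown, the algorithm cannot estimate it, because the adversary may withhold most of its support. Instead, it adds an input to the cushion whenever both signs raise the potential.

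> **Algorithm.** Run phases $R=1,2,4,\dots$, with $\eta=1/R$ and $J=\lceil\log_2T\rceil$. Each phase has its own signed sum $d$ and cushion $\nu$, both initially zero. On input $v$:
>
> 1. Compute estimates $\tilde\Delta_\pm\in[\Delta_\pm(v)-\gamma,\ \Delta_\pm(v)]$. Output the sign with the smaller estimate, and update $d$.
> 2. If both estimates are at least $\gamma$, let $s$ be the largest number $2^j\gamma$, with $j\ge0$ an integer, not exceeding the larger estimate. Otherwise let $s=0$.
> 3. Add to $\nu$ an atom of weight $s$ at $v$. If now $|\nu|>R$, start the next phase.

Each estimate needs two convex minimizations, in at most $T$ variables over a box, to accuracy $O(\gamma)$. We will see that $R=O(\sqrt T)$, so $1/\gamma$ and the Lipschitz constants are polynomial in $T$. Projected gradient descent therefore runs in polynomial time.

If $v$ receives a weight $s>0$, then both $\Delta_\pm(v)$ are positive, and the larger lies in $[s,3s]$. By Lemma 2.3(c) and (2),
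$$|\langle u,v\rangle|\le3s\qquad\text{and}\qquad s\le\Delta_+(v)+\Delta_-(v)\le2\eta.\tag{3}$$
Thus each phase has at most $J+2$ possible positive weights, and a phase with $R^2\ge2T$ never ends. In particular, there are $O(\Lambda^2)$ possible pairs $(R,s)$ with $s>0$.

Fix such a pair. If round $t$ belongs to phase $R$, let $B_t\subseteq\mathbb B$ be the set of inputs that would receive weight $s$ in that round. Otherwise let $B_t=\emptyset$. The set $B_t$ is determined before $v_t$ is drawn. The next lemma says that these sets overlap little. It does not use smoothness.

**Lemma 3.4.** *With probability at least $1-\delta/2$, for all pairs $(R,s)$ and all $t$,*
$$\sum_{\tau<t}\mathcal D_\tau(B_\tau\cap B_t)\le O\Big(\frac{\Lambda^{3/2}}{Rs^2}\Big).$$

*Proof.* We compare the cushion with its predictable counterpart, uniformly over slabs. Slabs at resolution $s$ have entropy about $1/s$, and the atoms of weight $s$ are small enough to pay for it.

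*Concentration on a net.* Let $\beta=s/\sqrt\Lambda$ and $\mathcal N=\{w\in\beta\mathbb Z^n:\|w\|_1\le2\}$. Then $|\mathcal N|\le(2n+1)^{2/\beta}$. For $w\in\mathcal N$, define
$$X^w_\tau=\mathbf 1\big[v_\tau\in B_\tau,\ |\langle w,v_\tau\rangle|\le4s\big]\,v_\tau v_\tau^\top .$$
Write $\mathbb E_\tau$ for expectation given the history before $v_\tau$ is drawn. Apply Lemma B.1(b) with a union bound. With probability at least $1-\delta/2$, for all $(R,s)$, $w$ and $t$,
$$\sum_{\tau<t}\mathbb E_\tau X^w_\tau\preceq2\sum_{\tau<t}X^w_\tau+2aI,\qquad a=\ln|\mathcal N|+O(\Lambda).\tag{4}$$
Since $s\le2$, we have $sa=O(\Lambda^{3/2})$. Fix an outcome on which (4) holds, and a round $t$ of phase $R$. Let $\nu$, $u$ and $P$ refer to the start of that round.

*Rounding the gradient.* Round the coordinates of $u$ independently and without bias to adjacent multiples of $\beta$, obtaining $w$. Then $\mathbb E\|w\|_1=\|u\|_1\le1$, so $w\in\mathcal N$ with probability at least $1/2$.

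Let $E=\{z\in\mathbb B:|\langle w-u,z\rangle|>s\}$. By Hoeffding's inequality, each fixed $z$ lies in $E$ with probability at most $2e^{-2\Lambda}$. Hence
$$\sum_{\tau<t}\big(\mathbf 1[v_\tau\in E]+\mathcal D_\tau(E)\big)$$
has mean at most $4Te^{-2\Lambda}\le1/4$ over the rounding. We may therefore fix $w\in\mathcal N$ for which this sum is less than $1$.

By (3), every $z\in B_t\setminus E$ satisfies $|\langle w,z\rangle|\le4s$. Also, no past input lies in $E$, so every past input with $|\langle w,v_\tau\rangle|\le4s$ lies in $S(5s)$. Define
$$\bar\Sigma=s\sum_{\tau<t}\int_{B_\tau\cap B_t}zz^\top d\mathcal D_\tau,\qquad\Sigma=\int_{S(5s)}zz^\top d\nu,\qquad M=\Sigma+10I .$$
Each past $v_\tau\in B_\tau$ contributed weight $s$ to $\nu$. So (4) gives
$$\bar\Sigma\preceq sI+s\sum_{\tau<t}\mathbb E_\tau X^w_\tau\preceq2\Sigma+(s+2sa)I\preceq O(\Lambda^{3/2})\,M.\tag{5}$$

*Using the cushion.* For $v\in B_t$, apply Lemma 2.4 to $\nu|_{S(5s)}$ with $\lambda=10$, so that $r=10M^{-1}v$. Since $5s\le10\eta$, Lemma 2.3(d) applies with slab width $5s$. Together with (3), it gives
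$$s\le\Delta_+(v)+\Delta_-(v)\le2\big(s/4+\eta\,r^\top Pr\big).$$
Thus $s\le4\eta\,r^\top Pr$ on $B_t$. Integrate this against $s\sum_{\tau<t}\mathcal D_\tau|_{B_\tau\cap B_t}$ and use (5):
$$s^2\sum_{\tau<t}\mathcal D_\tau(B_\tau\cap B_t)\le400\eta\operatorname{tr}(PM^{-1}\bar\Sigma M^{-1})\le O(\eta\Lambda^{3/2})\operatorname{tr}(PM^{-1})=O(\eta\Lambda^{3/2}).\qquad∎$$

Smoothness enters only through the following deterministic fact.

**Lemma 3.5.** *Let $\mathcal D_1,\dots,\mathcal D_T$ be $\sigma$-smooth relative to $\mu$. If $\sum_{\tau<t}\mathcal D_\tau(B_\tau\cap B_t)\le H$ for every $t$, then $\sum_t\mathcal D_t(B_t)\le\sqrt{2HN}+1/\sigma$.*

*Proof.* Let $g_t=\sigma\frac{d\mathcal D_t}{d\mu}\mathbf 1_{B_t}$, so that $0\le g_t\le\mathbf 1_{B_t}$, and let $G=\sum_tg_t$. Then
$$\Big(\int G\,d\mu\Big)^2\le\int G^2d\mu\le\int G\,d\mu+2\sum_t\sum_{\tau<t}\int_{B_t}g_\tau\,d\mu\le\int G\,d\mu+2T\sigma H .$$
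Hence $\int G\,d\mu\le1+\sqrt{2T\sigma H}$. Dividing by $\sigma$ proves the claim. ∎

### 3.3 Proof of Theorem 3.1

We first bound the discrepancy within phase $R$. A round whose input receives weight $s\ge0$ raises the potential by at most $2s+2\gamma$. By convexity, this remains true if the step is shortened. Enlarging the cushion cannot raise the potential, by Lemma 2.3(b). Throughout the phase, $|\nu|\le R+2\eta\le3R$ and $\gamma T\le1$. Lemma 2.3(a) then gives
$$\|d\|_\infty\le R\ln(2n)+(2+L)|\nu|+2\gamma T=O(R\Lambda).$$
Summing over phases, the overall discrepancy is $O(\Lambda)$ times the last value of $R$.

It remains to bound the values of $R$ whose phases end. By Lemma B.1(a), with probability at least $1-\delta/2$, every pair $(R,s)$ satisfies
$$\#\{t:v_t\in B_t\}\le2\sum_t\mathcal D_t(B_t)+O(\Lambda).$$
Assume this event and the event of Lemma 3.4. Neither refers to $\mu$ or $\sigma$. For any $\sigma$ as in the theorem, Lemma 3.5 bounds the mass added in phase $R$ by
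$$\sum_ss\cdot O\Big(\sqrt{\frac{\Lambda^{3/2}N}{Rs^2}}+\frac1\sigma+\Lambda\Big)=O\Big(\Lambda^{7/4}\sqrt{\frac NR}+\frac{1/\sigma+\Lambda}R\Big).$$
Here we used that there are $O(\Lambda)$ possible weights and that they sum to at most $4/R$.

The phase ends only if this mass exceeds $R$, which forces $R=O(\Lambda^{7/6}N^{1/3}+\sigma^{-1/2})$. We already know that it also forces $R<\sqrt{2T}$. If $\sigma\ge T^{-2}$ then $\sigma^{-1/2}\le N^{1/3}$, and otherwise $\sqrt T\le N^{1/3}$. In both cases the last phase has $R=O(\Lambda^{7/6}\min\{N^{1/3},\sqrt T\})$. ∎

### 3.4 Proof of Theorem 3.3

The adversary plays nearly orthogonal vectors as often as smoothness permits, and spends its remaining probability on harmless inputs. Define $f:[0,1]\to\mathbb R^2$ by
$$f(x)=\Big(\cos\frac{\pi x}{1-\sigma},\ \sin\frac{\pi x}{1-\sigma}\Big)\ \text{ if }x<1-\sigma,\qquad f(x)=0\ \text{ otherwise}.$$
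The adversary draws $x_t\in[0,1]$ and plays $v_t=f(x_t)$. The base measure is the image of Lebesgue measure under $f$. Let
$$G_t=\{x<1-\sigma:|\langle d_{t-1},f(x)\rangle|\le1/4\}.$$
If $\|d_{t-1}\|_2\le R$, then $G_t$ has length at least $(1-\sigma)\frac2\pi\arcsin\frac1{4R}\ge\frac{1-\sigma}{2\pi R}$.

Let $q=\min\{1,\frac{1-\sigma}{2\pi R\sigma}\}$, and let $\xi_1,\dots,\xi_T$ be independent Bernoulli$(q)$ variables. If $\xi_t=1$ and $\|d_{t-1}\|_2\le R$, draw $x_t$ uniformly from $G_t$. Otherwise draw it uniformly from $[1-\sigma,1]$. Given the past, this mixture has density at most $1/\sigma$.

Each draw from $G_t$ raises $\|d\|_2^2$ by at least $1/2$, whichever sign is chosen. Once $\|d\|_2>R$, the vector $d$ never changes. So $\|d_T\|_2\le R$ implies $\sum_t\xi_t\le2R^2$. The choice of $R$ gives $qT\ge4R^2$. By a Chernoff bound, this event has probability at most $e^{-qT/8}\le e^{-R^2/2}$. ∎

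## 4 From Offline Discrepancy to Smooth Adaptive Adversaries

For a finite set $V\subset[-1,1]^n$, define the offline discrepancy profile
$$h_V(m)=\max\Big\{1,\ \max_{W\subseteq V,\,|W|\le m}\ \min_{\epsilon\in\{\pm1\}^W}\Big\|\sum_{v\in W}\epsilon_vv\Big\|_\infty\Big\}.$$

**Theorem 4.1 (Reduction to offline discrepancy).** *Given a base measure $\mu$ on $V$, the parameter $\sigma$, and an integer $1\le m\le N$, a deterministic algorithm achieves*
$$\max_t\|d_t\|_\infty\le O\Big(\big(m+h_V(m)\sqrt{N/m}\big)\ln^2\frac{2nN}\delta\Big)$$
*with probability at least $1-\delta$ against every $\sigma$-smooth adaptive adversary.*

For a class $\mathcal H$ of sets, the inputs are points $x_t$ and the discrepancy is $\max_t\sup_{A\in\mathcal H}|\sum_{\tau\le t}\epsilon_\tau\mathbf 1_A(x_\tau)|$. We assume the usual measurability conditions, and let constants depend on $\mathcal H$.

**Corollary 4.2.** *Against $\sigma$-smooth adaptive adversaries with a known base measure, the following hold with high probability.*

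*(a) If $\mathcal H$ has shatter function $O(m^k)$ with $k>1$, discrepancy $\tilde O(N^{k/(2k+1)})$ is achievable. This covers every VC class.*

*(b) For axis-parallel boxes in any fixed dimension, discrepancy $\tilde O(N^{1/3})$ is achievable.*

*(c) For intervals or boxes under the uniform measure on the unit cube, the adversary can force discrepancy at least $R/3$ on every algorithm, with $R$ and the probability as in Theorem 3.3.*

### 4.1 Proof of Theorem 4.1

The family $V$ need not have a useful Euclidean structure, but its small subsets do. The factorization norm $\gamma_2$ of a matrix exceeds its hereditary discrepancy by at most a logarithmic factor [MNT20]. So there is a $\Gamma$ with $1\le\Gamma=O(h_V(m)\ln(2nm))$ such that every $W\subseteq V$ of size at most $m$ has a factorization
$$z_i=\langle a_i,b(z)\rangle,\qquad\|a_i\|_2\le\Gamma,\quad\|b(z)\|_2\le1\qquad(z\in W,\ i\le n).$$
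Fix one factorization for each $W$. Take $\nu=m\mu$, $J=\lceil\log_2m\rceil$ and $\eta=\Gamma^{-1}\sqrt{m/N}\le1/\Gamma$. Fix a state, and define the slabs $S_j$ as in Section 2.3.

**Claim 4.3.** *Suppose that $m_j:=\nu(S_j)\ge2$. Each $v\in S_j$ in the support of $\nu$ has a coefficient function $c$ on $S_j$ with $|c|\le1$ and $\int c^2d\nu\le1/4$, such that the residuals $r(v)=v-\int cz\,d\nu$ satisfy*
$$\|r(v)\|_\infty\le\Gamma\qquad\text{and}\qquad\int_{S_j}r(v)^\top Pr(v)\,d\nu(v)\le2\Gamma^2 .$$

*Proof.* Let $k=\lfloor m_j\rfloor$, and draw $Z_1,\dots,Z_k$ independently from $\nu|_{S_j}/m_j$. Use the factorization of the set $\{Z_1,\dots,Z_k\}$, and write $b_l=b(Z_l)$. Put $M'=I+\sum_{l\ge2}b_lb_l^\top$ and $M=M'+b_1b_1^\top$.

Apply Lemma 2.4 to $b_1$, with $\lambda=1$ and unit atoms at $b_2,\dots,b_k$. It gives coefficients $c_2,\dots,c_k$ with $\sum c_l^2\le1/4$. The error $e=Z_1-\sum_{l\ge2}c_lZ_l$ has coordinates $e_i=\langle a_i,M'^{-1}b_1\rangle$, so $\|e\|_\infty\le\Gamma$.

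We have $M'^{-1}b_1=(1+b_1^\top M'^{-1}b_1)M^{-1}b_1$, and the scalar factor is at most $2$. Both $M$ and $a_i$ are symmetric functions of the sample. By exchangeability,
$$\mathbb Ee_i^2\le4\,\mathbb E\langle a_i,M^{-1}b_1\rangle^2=\frac4k\,\mathbb E\big[a_i^\top M^{-1}(M-I)M^{-1}a_i\big]\le\frac{\Gamma^2}k .$$
Now define $c(z)=\frac{k-1}{m_j}\mathbb E[c_2\mid Z_1=v,Z_2=z]$. Then $|c|\le1$ and $r(v)=\mathbb E[e\mid Z_1=v]$. Jensen's inequality gives
$$\int c^2d\nu\le(k-1)\,\mathbb E[c_2^2\mid Z_1=v]\le\frac14,\qquad\int_{S_j}r_i(v)^2d\nu\le\frac{m_j\Gamma^2}k\le2\Gamma^2 .$$
The claim follows because $P$ is nonnegative and diagonal with trace $1$. ∎

We now bound the loss on each shell $S_j\setminus S_{j-1}$. If $m_j<2$, the shell contributes at most $2\eta$, by (2). Otherwise we combine Claim 4.3 with Lemma 2.3(d). For $j\ge1$ the linear term pays for moving $x$, as in Section 2.3, and the shell contributes at most $2\eta\Gamma^2$. For $j=0$ there is an extra cost of at most $\gamma m/2\le\eta/2$.

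Thus $\int\ell\,d\nu\le3(J+1)\Gamma^2\eta$. Lemma 2.5 bounds the discrepancy by
$$\Gamma\sqrt{N/m}\,\big(\ln(2n)+6(J+1)\big)+Lm+\ln(1/\delta).\qquad∎$$

### 4.2 Proof of Corollary 4.2

Take a $1/N$-cover $\mathcal H'\subseteq\mathcal H$ under $\mu$ of size $(2N)^{O(1)}$ [Hau95]. We use the coupling of [HRS21], extended to general base measures in [BDGR22]. With probability $1-\delta$, every $x_t$ belongs to its own batch of $\lceil\sigma^{-1}\ln(T/\delta)\rceil$ samples, where all samples are independent with law $\mu$.

The symmetric differences between sets and their proxies in $\mathcal H'$ have measure at most $1/N$ and form a class of bounded VC dimension. By the relative VC inequality, with probability $1-\delta$ each contains $O(\log(N/\delta))$ of these samples. So it suffices to balance $\mathcal H'$.

Apply Theorem 4.1 to the vectors $(\mathbf 1_A(x))_{A\in\mathcal H'}$. In case (a), $h_V(m)=O(m^{1/2-1/(2k)})$ [Mat95], and we take $m=\lfloor N^{k/(2k+1)}\rfloor$. In case (b), $h_V(m)$ is polylogarithmic in $m$ (see [MNT20]), and we take $m=\lfloor N^{1/3}\rfloor$.

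For (c), run the adversary of Section 3.4 on the first coordinate, and draw the other coordinates uniformly. For a unit vector $w$, the function $\langle w,f(\cdot)\rangle$ has total variation at most $3$ and vanishes at $1$. Summation by parts gives
$$\|d_T\|_2\le3\sup_y\Big|\sum_t\epsilon_t\mathbf 1[x_{t,1}\le y]\Big| .$$
Each set $\{x:x_1\le y\}$ is a box, so Theorem 3.3 gives the claim. ∎

## 5 Online Rounding and Fair Division

In round $t$, a $\sigma$-smooth adaptive adversary draws a matrix $A_t$ with $k$ columns in $\mathbb B$. It then names an arbitrary probability vector $q_t$ on the columns, and the algorithm must pick a column $i_t$. The base measure is unknown, and no smoothness is required of $q_t$.

**Theorem 5.1 (Online rounding).** *A deterministic polynomial-time algorithm ensures, with probability at least $1-\delta$,*
$$\max_t\Big\|\sum_{\tau\le t}A_\tau(e_{i_\tau}-q_\tau)\Big\|_\infty=O\Big(k^{4/3}N^{1/3}\ln^{13/6}\frac{4knT}\delta\Big).$$

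*Proof.* Run $k-1$ copies of the algorithm of Theorem 3.1, and merge the columns one at a time. Before merge $j$, all the mass of columns $1,\dots,j$ sits on one column $i$. Give copy $j$ the vector $v=A_t(e_i-e_{j+1})/2$. If it answers $+$, move the mass of column $j+1$ to column $i$. Otherwise move the mass of column $i$ to column $j+1$. Either move changes $A_tq_t$ by $2\theta\epsilon v$, where $\theta\in[0,1]$ is the mass moved.

The input to copy $j$ is one of $j$ fixed functions of $A_t$. Its law, given the history before round $t$, is therefore $(\sigma/j)$-smooth relative to the average of the $j$ images of $\mu$. The rounding error is twice the sum of the copies' signed sums. Apply Theorem 3.1 to each copy with failure probability $\delta/k$. ∎

For fair division among $k$ agents, let item $t$ have values $a_t\in[0,1]^k$. Let column $l$ record the changes in pairwise envy when agent $l$ receives the item, so that its entry $(i,j)$ is $a_{t,i}(\mathbf 1[l=j]-\mathbf 1[l=i])$. These columns have norm at most $\sqrt{2k}$ and average to zero. Rounding the uniform $q_t$ thus gives maximum envy $\tilde O((T/\sigma)^{1/3})$ for fixed $k$. Without smoothness, the optimal exponent against adaptive adversaries is $1/2$ [BKPP18].

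## A Other Related Work

**Discrepancy.** Polylogarithmic online bounds were proved for independent inputs in [BJMSS21] and for oblivious inputs in [ALS21]. The optimal oblivious bound of [KRR24] was recently attained in linear time [Ade26]. The unrestricted adaptive game is related to mean curvature flow in [GK26]. Smoothed offline prefix discrepancy is studied in [BJMSS22].

The set $\{\int xz\,d\nu:|x|\le L\}$ is a zonoid. Zonotopes are known to govern adaptive balancing games over a finite set of vectors [Bár79], and this is the closest precursor of the cushion that we know. The telescoping in Section 2.3 is a form of the elliptical potential argument from online regression [AW01].

**Unknown base measures.** Smoothed online learning without the base measure is studied in [BRS24, Bla25, VBRS26]. Lemma 3.5 is in the spirit of the decoupling argument of [BRS24]. The net in Lemma 3.4 is a variant of Maurey's empirical method.

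## B Concentration for Adapted Sequences

**Lemma B.1.** *Let $X_1,\dots,X_T$ be adapted, let $\mathbb E_t$ denote expectation given the history before step $t$, and let $a>0$.*

*(a) If $X_t\in[0,1]$, then $\sum_tX_t\le2\sum_t\mathbb E_tX_t+a$ with probability at least $1-e^{-a}$.*

*(b) If the $X_t$ are $n\times n$ matrices with $0\preceq X_t\preceq I$, then with probability at least $1-ne^{-a}$, for all $t$,*
$$\sum_{\tau\le t}\mathbb E_\tau X_\tau\preceq2\sum_{\tau\le t}X_\tau+2aI .$$

*Proof.* For (a), $\mathbb E_te^{X_t}\le e^{2\mathbb E_tX_t}$, so $\exp\sum_{\tau\le t}(X_\tau-2\mathbb E_\tau X_\tau)$ is a supermartingale. Apply Markov's inequality.

Part (b) follows [Tro11]. Since $e^{-X_t}\preceq I-X_t/2$, we have $\log\mathbb E_te^{-X_t}\preceq-\mathbb E_tX_t/2$. Lieb's concavity theorem gives $\mathbb E_t\operatorname{tr}e^{H-X_t}\le\operatorname{tr}\exp(H+\log\mathbb E_te^{-X_t})$ for predictable symmetric $H$. Hence $\operatorname{tr}\exp\sum_{\tau\le t}(\mathbb E_\tau X_\tau/2-X_\tau)$ is a nonnegative supermartingale starting at $n$. Apply Ville's inequality. ∎
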